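\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\jn}{{(j,n)}}
\newcommand{\wdt}{\operatorname{wd}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Gaussian Couplings and a Local Limit Theorem for Periodograms Under Rho-Prime Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a centered, strictly stationary complex field on $\Z^d$ which has finite variance and is $\varrho'$-mixing, at no particular rate. Consider its unnormalized Fourier transforms at finitely many converging frequencies, over a box with $V$ sites and longest side $N$ whose sides all tend to infinity. Assume that the spectral density is positive at the limit frequencies and that no two of these, equal or not, add up to zero. We couple the vector of transforms to a Gaussian vector with error $O_P(\sqrt{V/N})$, where the central limit theorem gives $o_P(\sqrt V)$. If $d=1$, or more generally if $X$ is $\varrho^*$-mixing, the error is $O_P(1)$. It is then even $o_P(1)$ unless the limit frequencies satisfy an explicit arithmetic condition, under which $o_P(1)$ can fail. For asymptotically orthogonal frequencies, a local limit theorem in total variation for the periodogram follows.
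\end{abstract}

\section{Introduction}
This section reviews earlier work, states the main theorem, and collects the known facts used in its proof.

\subsection{Historical Introduction}

In large samples, the Fourier transforms of a weakly dependent stationary field behave like independent complex normal variables; see Rosenblatt \cite{Ros}. Bradley \cite{Br92} showed that under $\varrho^*$-mixing the central limit theorem for sums needs only second moments and no mixing rate. Miller \cite{Mil} proved a central limit theorem for periodograms of $\varrho^*$-mixing fields. Niichel \cite{Nii} obtained a joint limit theorem under the weaker $\varrho'$-mixing condition, with second moments and no rate, for frequencies which approach a common point without coming too close to each other. That theorem is the starting point of this paper.

Limit theorems at almost every frequency are known under mild regularity conditions \cite{PW,PZ,Bj}. The effect of the spacing of the frequencies on asymptotic independence was studied by Bandyopadhyay and Lahiri \cite{BL}.

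These results concern weak convergence, so they do not describe a transform on scales much smaller than its standard deviation. Finer information is available for special models. There are local limit theorems for independent summands \cite{Sto}, for Markov chains \cite{GH,MPP,DS} and for linear fields \cite{FPS}. Berry--Esseen bounds of order $n^{-1/2}$ hold for functions of independent innovations, given higher moments and a rate of decay of the dependence \cite{JPW}. We know of no earlier local theorem under $\varrho'$- or $\varrho^*$-mixing without a rate or a structural assumption.

\subsection{The Main Concepts}

A field $X=\{X_k:k\in\Z^d\}$ is \textbf{CCSS} if it is centered, complex and strictly stationary. For $S,T\subset\Z^d$, let $\varrho(S,T)$ be the supremum of the correlations between real square-integrable functions of $(X_k)_{k\in S}$ and of $(X_k)_{k\in T}$. Let $\varrho^*(g)$ be the supremum of $\varrho(S,T)$ over finite sets at Euclidean distance at least $g$. Let $\varrho'(g)$ be the supremum over finite sets for which there is a coordinate $u$ with $|k_u-l_u|\ge g$ for all $k\in S$ and $l\in T$. By martingale convergence, both coefficients also bound $\varrho(S,T)$ for infinite sets.

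The field is \textbf{$\varrho'$-mixing} if $\varrho'(g)\to0$, and \textbf{$\varrho^*$-mixing} if $\varrho^*(g)\to0$. Always $\varrho'\le\varrho^*$, with equality when $d=1$.

Frequencies lie in $\T^d=(\R/2\pi\Z)^d$, which carries the Haar probability measure $d\theta$. The \textbf{spectral density} $f$ satisfies $EX_k\overline{X_l}=\int e^{i(k-l)\cdot\theta}f(\theta)\,d\theta$. The field is observed on boxes $B_n=\prod_{u=1}^d\{1,\dots,v_u^{(n)}\}$. Put $V_n=|B_n|$, $N_n=\max_uv_u^{(n)}$, and
\[
S_n(\lambda)=\sum_{k\in B_n}e^{-ik\cdot\lambda}X_k,\qquad
I_n(\lambda)=\frac{|S_n(\lambda)|^2}{V_n},\qquad
D_n(\lambda)=\frac1{V_n}\sum_{k\in B_n}e^{-ik\cdot\lambda}.
\]
The function $I_n$ is the \textbf{periodogram}. We identify $\C^m$ with $\R^{2m}$, with inner product $t\cdot z=\Re\sum_j\overline{t_j}z_j$.

Call a finite set $\Lambda\subset\T^d$ \textbf{arithmetic} if $\Lambda\cup(-\Lambda)$ contains every generator of some finite cyclic subgroup of $\T^d$. A single point $\lambda$ with $2\lambda\ne0$ is arithmetic exactly when its order is $3$, $4$ or $6$.

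\subsection{Motivation}

Our aim is the following theorem.

\begin{theorem}\label{main}
Let $X$ be a $\varrho'$-mixing CCSS field with $E|X_0|^2<\infty$ and continuous spectral density $f$, and suppose that $\min_uv_u^{(n)}\to\infty$. For $j=1,\dots,m$, let $\lambda^\jn\to\lambda^{(j)}$. Assume that the set $\Lambda$ of limits satisfies
\begin{equation}\label{nondeg}
f>0\text{ on }\Lambda,\qquad \Lambda\cap(-\Lambda)=\emptyset .
\end{equation}
Put $\bS_n=(S_n(\lambda^\jn))_{j\le m}$. On an enlarged probability space there are centered Gaussian vectors $G_n$, with the same real covariance matrices as $\bS_n$, such that the following hold.
\begin{enumerate}[\upshape(i)]
\item $|\bS_n-G_n|=O_P(\sqrt{V_n/N_n})$.
\item If $X$ is $\varrho^*$-mixing (as it is when $d=1$), then $|\bS_n-G_n|=O_P(1)$.
\item If $X$ is $\varrho^*$-mixing and $\Lambda$ is not arithmetic, then $|\bS_n-G_n|=o_P(1)$.
\end{enumerate}
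Let $Z\in\C^m$ have independent centered normal real coordinates, with $\Re Z_j$ and $\Im Z_j$ of variance $f(\lambda^{(j)})/2$. In each of {\upshape(i)--(iii)}, $G_n$ can instead be given the law of $\sqrt{V_n}\,Z$ if and only if
\begin{equation}\label{sep}
D_n(\lambda^\jn-\lambda^{(l,n)})\to0\qquad\text{for all }j\ne l .
\end{equation}
\end{theorem}

The theorem of \cite{Nii} concerns $\Lambda=\{\lambda\}$ with $2\lambda\neq0$. It assumes that any two frequencies differ by more than $(v_u^{(n)})^{-1/2+\delta}$ in some coordinate $u$. Since $|D_n(\theta)|\le\pi/(v_u^{(n)}|\theta_u|)$ for $|\theta_u|\le\pi$, condition \eqref{sep} already holds when the difference is of larger order than $1/v_u^{(n)}$. It also holds for distinct Fourier frequencies.

The conclusion in \cite{Nii} is $\bS_n/\sqrt{V_n}\Rightarrow Z$, which is equivalent to a coupling with error $o_P(\sqrt{V_n})$. (The factor $1/2$ in the variance appears in the proof there, though not in the statement. The degenerate case $f(\lambda)=0$, which is also allowed there, follows from \eqref{cov} below.) Theorem \ref{main} therefore gains a factor $\sqrt{N_n}$ with no further assumption on the moments or the dependence.

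For every arithmetic $\Lambda$, the error $o_P(1)$ can fail even for independent signs (\S\ref{sharp}). So (ii) is optimal, and the condition in (iii) cannot be weakened. We do not know whether (ii) holds under $\varrho'$-mixing alone when $d\ge2$. The theorem is not a Berry--Esseen bound: the couplings fail on events whose probabilities tend to zero at no stated rate.

The difficulty is that each use of the mixing condition costs an error which may decay arbitrarily slowly, while about $\log N_n$ scales have to be controlled. We use mixing only to gain a constant factor, and we use stationarity to make such gains multiply. By stationarity, $EF(\bS_n)$ is the mean of an average over translates of the box. If $F$ oscillates, a translation-invariant norm of that average contracts each time the range of translates is enlarged by a fixed factor.

Several ingredients are borrowed. Lemma \ref{turan} is an inequality of Tur\'an's type \cite{Tur}. Lemma \ref{weak} is the usual Bernstein blocking, as in \cite{Br92,Nii}. The identity in Lemma \ref{cond} comes from the method of Stein \cite{Ste}, in the characteristic function form used by Tikhomirov \cite{Tik} and Bolthausen \cite{Bol}. Lemma \ref{aper} adapts the coboundary description of periodicity that is familiar for Markov chains \cite{GH,DS}. The smoothing effect of averaging along a random path is studied, for other purposes, in \cite{CG}.

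\subsection{Important Results}

Two facts about mixing fields are needed.

\begin{theorem}[{\cite[Theorems 28.21 and 29.30]{Br07}}]\label{bradley}
A centered, weakly stationary, $\varrho'$-mixing complex field has a continuous spectral density. If a centered complex field $\xi$, not necessarily stationary, satisfies $\varrho'(g)\le\frac12$, then for $\beta\ge2$ every finite sum satisfies
\[
E\Big|\sum\xi_k\Big|^\beta\le C(d,g,\beta)\Big[\sum E|\xi_k|^\beta+\Big(\sum E|\xi_k|^2\Big)^{\beta/2}\Big].
\]
\end{theorem}

The next inequality holds because the second derivative of $x\mapsto\|F+xH\|_q^2$ is at most $2(q-1)\|H\|_q^2$; see \cite{Pin}.

\begin{lemma}\label{smooth}
Let $F,H\in L^q$ be real, where $2\le q<\infty$ and $1/q+1/q'=1$. Put $F^*=\|F\|_q^{2-q}|F|^{q-2}F$, with $0^*=0$. Then $\|F^*\|_{q'}=\|F\|_q$ and
\[
\|F+H\|_q^2\le\|F\|_q^2+2\int F^*H+(q-1)\|H\|_q^2 .
\]
\end{lemma}

The \textbf{spectrum} of a function is the support of its Fourier transform. Fix a smooth even $\chi:\R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

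\begin{lemma}\label{LP}
Let $F$ be a real Schwartz function on $\R^{2m}$, let $|\cdot|_*$ be any Euclidean norm, and let $q\ge2$. The following hold with $C=C(m)$.
\begin{enumerate}[\upshape(a)]
\item If the spectrum of $F$ lies in $\{2s\le|t|_*\le2^rs\}$, then $F=\sum_{\nu=0}^{r-1}F_\nu$ with real Schwartz functions satisfying $\|F_\nu\|_q\le C\|F\|_q$. The spectrum of $F_\nu$ lies in that of $F$ and in $\{2^\nu s\le|t|_*\le2^{\nu+2}s\}$.
\item Let the spectrum of $F$ lie in $\{s\le|t|_*\le4s\}$. If the characteristic function of a probability measure $\pi$ has modulus at most $\kappa$ on $\{s/2\le|t|_*\le8s\}$, then $\|\pi*F\|_q\le C\kappa^{2/q}\|F\|_q$.
\item If the spectrum of $F$ lies in $\{|t|\le s\}$, then $\|F\|_\infty\le Cs^{2m/q}\|F\|_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By a linear change of variables, the multiplier $\chi(|t|_*/s)$ has a real kernel whose $L^1$ norm depends only on $m$. For (a), use the multipliers $\chi(|t|_*/2^{\nu+1}s)-\chi(|t|_*/2^\nu s)$. For (b), compose convolution by $\pi$ with the multiplier $\chi(|t|_*/4s)-\chi(2|t|_*/s)$, which fixes $F$. The composition has norm at most $\kappa$ on $L^2$ and at most $C$ on $L^\infty$, so the Riesz--Thorin theorem applies. Part (c) is H\"older's inequality for the kernel of $\chi(|t|/s)$.
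\end{proof}

\section{Preliminary Groundwork}
This section contains the moment estimates and the weak limit theorem. The hypotheses of Theorem \ref{main} are in force, and the index $n$ is often dropped.

\subsection{Conventions}\label{conv}

By splitting the sequence into finitely many subsequences, relabelling the axes and deleting repeated frequencies, we may assume that $v_1^{(n)}=N$ and that the $\lambda^\jn$ are distinct for each $n$. Write $B=\{1,\dots,N\}\times B'$. For finite $R\subset\Z^d$ and $t\in\C^m$, put
\[
S(R)=\Big(\sum_{k\in R}e^{-ik\cdot\lambda^\jn}X_k\Big)_{j\le m},\quad
p_t(k)=\sum_j\overline{t_j}\,e^{-ik\cdot\lambda^\jn},\quad
|t|_R^2=\sum_{k\in R}|p_t(k)|^2 .
\]
Thus $\bS_n=S(B)$ and $t\cdot S(R)=\Re\sum_{k\in R}p_t(k)X_k$. A box is a product of integer intervals, and $\wdt R$ denotes its shortest side.

The three parts of the theorem are proved together, with the following notation.
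\begin{itemize}
\item In \textbf{Case I}, only $\varrho'$-mixing is assumed. The \textbf{admissible} boxes are those of the form $R=J\times B'$. We put $\OO(R)=\sigma(X_k:k_1\notin J)$ and $h=\sqrt{V/N}$.
\item In \textbf{Case II}, $X$ is $\varrho^*$-mixing. Every box is admissible, $\OO(R)=\sigma(X_k:k\notin R)$, and $h=1$.
\item \textbf{Case III} is Case II with $\Lambda$ not arithmetic.
\end{itemize}
Positive constants $C,c$ may depend on $d$, $m$, $\Lambda$ and the law of $X$.

\subsection{Exponential Sums}

\begin{lemma}\label{turan}
Let $R'\subset R$ be boxes with $\wdt R'\ge m$. Then
\begin{align}
\max_R|p_t|&\le C|t|_R/\sqrt{|R|},\label{flat}\\
|t|_R&\le C(|R|/|R'|)^m\,|t|_{R'} .\label{double}
\end{align}
In particular, $|\cdot|_{R'}$ is a Euclidean norm. Inequality \eqref{flat} holds for every box.
\end{lemma}

\begin{proof}
Let $p(\nu)=\sum_{j\le m}c_jz_j^\nu$ with $|z_j|=1$. Then
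\begin{equation}\label{growth}
|p(\nu)|\le C(1+|\nu|)^{m-1}\max_{0\le l<m}|p(l)|,\qquad\nu\in\Z .
\end{equation}
This follows by induction on $m$, since $p(\nu+1)-z_mp(\nu)$ is a sum of $m-1$ exponentials whose modulus bounds $\big||p(\nu+1)|-|p(\nu)|\big|$. The same bound applies along every arithmetic progression.

Let $J$ be an interval with $|J|\ge4m$, and let $k\in J$. For one choice of sign, the points $k\pm lb$ lie in $J$ whenever $1\le l\le m$ and $1\le b\le|J|/4m$. By \eqref{growth}, $|p(k)|^2\le C\sum_{l=1}^m|p(k\pm lb)|^2$. Averaging over $b$ gives $\max_J|p|^2\le C|J|^{-1}\sum_J|p|^2$. For shorter intervals this is trivial.

If $J'\subset J$ and $|J'|\ge m$, each residue class modulo $\lfloor|J'|/m\rfloor$ has $m$ consecutive members in $J'$. Hence $\max_J|p|\le C(|J|/|J'|)^{m-1}\max_{J'}|p|$.

Applying these two bounds one coordinate at a time proves \eqref{flat} and \eqref{double}. If $|t|_{R'}=0$, then $p_t$ vanishes on all of $\Z^d$, and so $t=0$.
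\end{proof}

\subsection{Variances and Covariances of Sums}

\begin{lemma}\label{var}
\begin{enumerate}[\upshape(a)]
\item For every finite $R$, $\|t\cdot S(R)\|_2\le C|t|_R$. The variables $(t\cdot S(R))^2/|t|_R^2$, over all $n,t,R$ with $|t|_R>0$, are uniformly integrable.
\item If $R$ is a box and $n$ and $\wdt R$ are large enough, then $\|t\cdot S(R)\|_2\ge c|t|_R$ for all $t$.
\item For all $j,l$, we have $V^{-1}ES_n(\lambda^\jn)S_n(\lambda^{(l,n)})\to0$ and
\begin{equation}\label{cov}
V^{-1}ES_n(\lambda^\jn)\overline{S_n(\lambda^{(l,n)})}=f(\lambda^{(j)})D_n(\lambda^\jn-\lambda^{(l,n)})+o(1).
\end{equation}
Formula \eqref{cov} does not require \eqref{nondeg}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound is Theorem \ref{bradley} with $\beta=2$. Split $X_k$ into a centered truncation at a fixed level and a centered remainder. By Theorem \ref{bradley}, the contribution of the truncated variables to $t\cdot S(R)/|t|_R$ is bounded in $L^4$. The contribution of the remainders is uniformly small in $L^2$ when the level is high. This gives uniform integrability.

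(b) For a finitely supported sequence $a$, put $X(a)=\sum a_kX_k$ and $\hat a(\theta)=\sum a_ke^{ik\cdot\theta}$. The form $EX(a)X(b)$ is translation invariant and bounded on $\ell^2$. Hence there is $\tilde f\in L^\infty(\T^d)$ such that
\begin{equation}\label{forms}
EX(a)\overline{X(b)}=\int\hat a\,\overline{\hat b}\,f\,d\theta,\qquad
EX(a)X(b)=\int\hat a(\theta)\hat b(-\theta)\tilde f(\theta)\,d\theta .
\end{equation}
Let $e_1,\dots,e_d$ be the unit vectors and $(T_ua)_k=a_{k-e_u}$. For any coordinates $u_1,\dots,u_m$, the operator
\begin{equation}\label{kill}
\prod_{j=1}^m\big(1-\exp(-i\lambda^\jn_{u_j})\,T_{u_j}\big)
\end{equation}
annihilates $p_t$. Apply it to $a=p_t1_R$. The result is supported on at most $C|R|/\wdt R$ sites, so by \eqref{flat} its squared norm is at most $C|t|_R^2/\wdt R$.

Let $\mathcal U$ be a neighborhood of $\Lambda$. For large $n$ and each $\theta\notin\mathcal U$, one of the operators \eqref{kill} has a symbol of modulus at least $c_{\mathcal U}>0$ at $\theta$. Therefore
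\begin{equation}\label{conc}
\int_{\T^d\setminus\mathcal U}|\hat a|^2\,d\theta\le C_{\mathcal U}|t|_R^2/\wdt R .
\end{equation}
Choose $\mathcal U$ disjoint from $-\mathcal U$, with $f$ bounded below on it. For wide boxes, \eqref{forms} and \eqref{conc} give
\[
E|X(a)|^2\ge c|t|_R^2,\qquad |EX(a)^2|\le C|t|_R^2/\sqrt{\wdt R}.
\]
Now use $2E(\Re X(a))^2=E|X(a)|^2+\Re EX(a)^2$.

(c) Take $a_k=V^{-1/2}e^{-ik\cdot\lambda^\jn}1_B(k)$. By \eqref{conc} for a single frequency, the probability measure $|\hat a|^2d\theta$ concentrates at $\lambda^{(j)}$. Both claims follow from \eqref{forms}, the continuity of $f$, the Cauchy--Schwarz inequality and Parseval's identity.
\end{proof}

\subsection{Two Consequences of Mixing}

For a box $R$, let $R^-$ be what remains after removing $\lfloor\sqrt{\wdt R}\rfloor$ layers from each face. By \eqref{flat} and Lemma \ref{var}(a),
\begin{equation}\label{margin}
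\|t\cdot S(R)-t\cdot S(R^-)\|_2\le C(\wdt R)^{-1/4}|t|_R .
\end{equation}
The mixing condition applies to $R^-$ and the sites generating $\OO(R)$. So in each case there is a nonincreasing function $\beta$, tending to zero, such that every admissible box satisfies
\begin{equation}\label{predict}
\big\|E[t\cdot S(R)\mid\OO(R)]\big\|_2\le\beta(\wdt R)\,|t|_R .
\end{equation}

Let $A=A_n$ be the positive symmetric real matrix with $|At|=|t|_B$, and put $W_n=A^{-1}\bS_n$. Note that $\|A\|\le\sqrt{mV}$. By Lemma \ref{var}, the covariance matrix of $W_n$ has all its eigenvalues in $[c,C]$ for large $n$.

\begin{lemma}\label{weak}
For each $\theta\in\R^{2m}$, $Ee^{i\theta\cdot W_n}-\exp(-\frac12E(\theta\cdot W_n)^2)\to0$.
\end{lemma}

\begin{proof}
Put $t=A^{-1}\theta$. Fix $P$, and cut $B$ along the first axis into $P$ slabs $R_\nu$ of nearly equal thickness. Let $y_\nu=t\cdot S(R_\nu^-)$. By \eqref{margin}, $\theta\cdot W_n-\sum y_\nu\to0$ in $L^2$. The gaps between the $R_\nu^-$ tend to infinity, so mixing gives
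\[
Ee^{i\sum y_\nu}-\prod Ee^{iy_\nu}\to0,\qquad E\Big(\sum y_\nu\Big)^2-\sum Ey_\nu^2\to0 .
\]
Also,
\[
\big|Ee^{iy_\nu}-e^{-Ey_\nu^2/2}\big|\le E\min(y_\nu^2,|y_\nu|^3)+(Ey_\nu^2)^2 .
\]
By \eqref{flat}, $|t|_{R_\nu}\le C|\theta|/\sqrt P$. Uniform integrability therefore makes the right side $o(1/P)$ as $P\to\infty$, uniformly in $\nu$ and large $n$. Let $n\to\infty$ and then $P\to\infty$.
\end{proof}

\section{The Main Limit Theorem}

\subsection{Statement in Total Variation}

Let $\eta\in\R^{2m}$ be independent of $X$, with an even Schwartz density whose spectrum lies in the unit ball. A normalized square of a real even Schwartz function with spectrum in $\{|t|\le\frac12\}$ is such a density. Theorem \ref{main} will be deduced from the following statement.

\begin{theorem}\label{TV}
In Cases I and II there is $\tau>0$ such that the total variation distance between
\[
W_n+\frac{h}{\tau\sqrt V}\,\eta
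\]
and a centered Gaussian vector with the covariance of $W_n$ tends to zero. In Case III this holds for every $\tau>0$.
\end{theorem}

In \S\S\ref{S32}--\ref{S33} we show that conditional characteristic functions are small on any one annulus. In \S\ref{S34} this is turned into a power bound. The proof is completed in \S\ref{S35}.

\subsection{Conditional Characteristic Functions}\label{S32}

For an admissible box $R$, $s>0$ and $L\ge1$, define
\[
\kappa(R,s,L)=\sup\Big\{\big|E[e^{it\cdot S(R)}\mid\OO(R)]\big|:\ s\le|t|_R\le Ls\Big\}.
\]
We use regular conditional distributions, so such suprema may be taken over countable dense sets.

\begin{lemma}\label{cond}
Let $\epsilon>0$ and $L\ge1$. There are $\tau>0$ and $x_0$ such that $E\kappa(R,s,L)\le\epsilon$ whenever $R$ is admissible and
\begin{equation}\label{range}
\min(n,\wdt R)\ge x_0,\qquad x_0\le s\le\tau\sqrt{|R|}/h .
\end{equation}
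\end{lemma}

\begin{proof}
A number $\delta\in(0,1)$, depending on $L$, is fixed in Step 2. After that, $\tau\le\delta$ is taken small and $x_0\ge1$ large.

\emph{Step 1: cells.} We cut $R$ into a grid of $P$ admissible boxes $R_\nu$, each of volume between $\delta^2|R|/s^2$ and $3^d\delta^2|R|/s^2$.

In Case I, write $R=J\times B'$ and put $\ell=\delta^2|J|/s^2\ge\delta^2/\tau^2$. Cut $J$ into intervals with lengths in $[\ell,3\ell]$.

In Case II, let $r_1,\dots,r_d$ be the sides of $R$. Choose $\ell$ with $\prod_u\min(r_u,\ell)=\delta^2|R|/s^2$, so that $\ell\ge(\delta/\tau)^{2/d}$. Cut each side longer than $\ell$ into intervals with lengths in $[\ell,3\ell]$.

In both cases,
\[
3^{-d}s^2/\delta^2\le P\le s^2/\delta^2,\qquad \wdt R_\nu\ge\min\big(x_0,(\delta/\tau)^{2/d}\big).
\]
So $P$, $\ell$ and the widths of the cells can all be made as large as we wish.

Put $y_\nu(t)=t\cdot S(R_\nu)$. If $|t|_R\le Ls$, then $|t|_{R_\nu}\le CL\delta$ by \eqref{flat}. Let $y_\nu^*$ be the supremum of $|y_\nu(t)|$ over these $t$. Expanding $t$ in a basis orthonormal for $|\cdot|_R$, and using Lemma \ref{var}(a) and \eqref{predict}, we get
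\begin{equation}\label{cells}
\|y_\nu^*\|_2\le CL\delta,\qquad
E\sup_{|t|_R\le Ls}\big|E[y_\nu(t)\mid\OO(R_\nu)]\big|\le CL\delta\,\beta(\wdt R_\nu).
\end{equation}
Define
\[
\psi(t)=\frac1P\sum_\nu y_\nu(t)e^{-iy_\nu(t)} .
\]

\emph{Step 2: the mean of $\psi$.} Let $s\le|t|_R\le Ls$. By Lemma \ref{var}(b),
\[
\frac1P\sum_\nu Ey_\nu^2\ge\frac{c|t|_R^2}{P}\ge c\delta^2 .
\]
By uniform integrability, $Ey_\nu^21_{\{|y_\nu|>1\}}=o(\delta^2)$ uniformly as $\delta\to0$. Also $y\sin y\ge y^2/2-2y^21_{\{|y|>1\}}$ for real $y$. Hence $\delta$ can be fixed so that
\begin{equation}\label{mean}
|E\psi(t)|\ge\frac1P\sum_\nu Ey_\nu\sin y_\nu\ge c\delta^2 .
\end{equation}

\emph{Step 3: the fluctuation of $\psi$.} Regard the summands of $\psi(t)$ as a field indexed by the grid. Its coefficient $\varrho'(2)$ is at most $\frac12$ when $\ell$ is large. Theorem \ref{bradley} gives $\|\psi(t)-E\psi(t)\|_2\le CL/\sqrt P$.

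If $t,t'$ lie in the ball $\{|t|_R\le Ls\}$ and $|t-t'|_R\le\vartheta Ls$, then
\[
|\psi(t)-\psi(t')|\le\frac\vartheta P\sum_\nu y_\nu^*(1+y_\nu^*).
\]
For $0<\vartheta<1$, the ball has a $\vartheta Ls$-net of at most $(3/\vartheta)^{2m}$ points. Therefore
\begin{equation}\label{fluct}
E\sup_{|t|_R\le Ls}|\psi(t)-E\psi(t)|\le CL^2\big(\vartheta+\vartheta^{-2m}P^{-1/2}\big).
\end{equation}

\emph{Step 4: conclusion.} We have $\OO(R)\subset\OO(R_\nu)$, and $S(R)-S(R_\nu)$ is $\OO(R_\nu)$-measurable. Thus
\[
E\big[e^{it\cdot S(R)}\psi(t)\mid\OO(R)\big]
=\frac1P\sum_\nu E\Big[e^{it\cdot(S(R)-S(R_\nu))}\,E[y_\nu(t)\mid\OO(R_\nu)]\ \Big|\ \OO(R)\Big].
\]
Write $\psi=E\psi+(\psi-E\psi)$ on the left. Then \eqref{cells}, \eqref{mean} and \eqref{fluct} give
\[
c\delta^2E\kappa(R,s,L)\le CL\delta\max_\nu\beta(\wdt R_\nu)+CL^2\big(\vartheta+\vartheta^{-2m}P^{-1/2}\big).
\]
Choose $\vartheta$ small, and then $\tau$ small and $x_0$ large.
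\end{proof}

\subsection{An Extension to Non-Arithmetic Frequencies}\label{S33}

In Case III the restriction to small $\tau$ can be removed. Throughout this subsection we are in that case. For boxes $R_0\subset R$, the tower property gives
\begin{equation}\label{mono}
\big|E[e^{it\cdot S(R)}\mid\OO(R)]\big|\le E\Big[\,\big|E[e^{it\cdot S(R_0)}\mid\OO(R_0)]\big|\ \Big|\ \OO(R)\Big].
\end{equation}

We first treat the limit frequencies themselves. Put
\[
\Sigma(R)=\Big(\sum_{k\in R}e^{-ik\cdot\mu}X_k\Big)_{\mu\in\Lambda},\qquad
\Pi_\ell(z)=\big|E[e^{iz\cdot\Sigma(Q_\ell)}\mid\OO(Q_\ell)]\big|,
\]
where $Q_\ell=\{-\ell,\dots,\ell\}^d$ and $z\in\C^\Lambda$. Constant sequences of frequencies are allowed, so Lemma \ref{cond} and \eqref{mono} apply to $\Sigma$.

\begin{lemma}\label{aper}
For every compact $\mathcal K\subset\C^\Lambda\setminus\{0\}$, $E\sup_{\mathcal K}\Pi_\ell\to0$ as $\ell\to\infty$.
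\end{lemma}

\begin{proof}
Work on the canonical space of $X$, modulo null sets. By $\varrho^*$-mixing, the tail field $\bigcap_\ell\OO(Q_\ell)$ is independent of every finite set of coordinates, so it is trivial.

Let $\Gamma$ be the set of $z$ for which there is a random variable $\phi$, with $|\phi|=1$, such that $\phi e^{-iz\cdot\Sigma(R)}$ is $\OO(R)$-measurable for every box $R$. Taking products and conjugates shows that $\Gamma$ is a group. Shifting $\phi$ shows that $\Gamma$ is invariant under the maps $U_k=\operatorname{diag}(e^{-ik\cdot\mu})_{\mu\in\Lambda}$, $k\in\Z^d$.

\emph{The group $\Gamma$ is discrete.} Let $0\ne z\in\Gamma$. Choose $\phi'$, depending on finitely many sites, with $E|\phi-\phi'|<\frac14$. Every box $R$ which avoids those sites satisfies
\[
E\big|E[e^{iz\cdot\Sigma(R)}\mid\OO(R)]\big|=E\big|E[\phi\mid\OO(R)]\big|\ge E|\phi'|-E|\phi-\phi'|>\tfrac12 .
\]
For the fixed distinct frequencies in $\Lambda$, we have $|z|_R/\sqrt{|R|}\to|z|$ as $\wdt R\to\infty$. Apply Lemma \ref{cond} with $\epsilon=\frac12$, $L=1$ and $s=|z|_R$. It follows that $|z|$ is at least the corresponding $\tau$.

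\emph{The group $\Gamma$ is trivial.} Otherwise it is a lattice in its real span. In a basis of this lattice, the $U_k$ are commuting integer matrices. Each joint eigenvalue has the form $k\mapsto e^{ik\cdot\mu}$ with $\mu\in\Lambda\cup(-\Lambda)$, and Galois conjugation permutes the joint eigenvalues.

Fix one of them. Each $e^{i\mu_u}$ is an algebraic integer all of whose conjugates have modulus one. By Kronecker's theorem it is a root of unity. So $\mu$ has finite order, and its Galois conjugates are all the generators of the group generated by $\mu$. This makes $\Lambda$ arithmetic, a contradiction.

\emph{Pointwise convergence.} Fix $z\ne0$. The closed subspaces
\[
\mathcal H_\ell=e^{iz\cdot\Sigma(Q_\ell)}L^2(\OO(Q_\ell))
\]
decrease with $\ell$. Any element of their intersection has a tail-measurable modulus, which is therefore constant. Since $z\notin\Gamma$, the intersection is $\{0\}$. The projection of the constant $1$ onto $\mathcal H_\ell$ has modulus $\Pi_\ell(z)$. Hence $\|\Pi_\ell(z)\|_2\to0$.

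\emph{Uniform convergence.} Let $\epsilon>0$. For fixed $\ell$, the function $\Pi_\ell$ is continuous and bounded by one. So each $z\in\mathcal K$ has a neighborhood $\mathcal V$ and an index $\ell_0$ with $E\sup_{\mathcal V}\Pi_{\ell_0}\le\epsilon$. For $\ell\geq\ell_0$, \eqref{mono} and reverse martingale convergence give
\[
\sup_{\mathcal V}\Pi_\ell\le E\big[\sup_{\mathcal V}\Pi_{\ell_0}\mid\OO(Q_\ell)\big]\longrightarrow E\sup_{\mathcal V}\Pi_{\ell_0}\le\epsilon\quad\text{a.s.}
\]
Finitely many such neighborhoods cover $\mathcal K$. Thus $\limsup_\ell\sup_{\mathcal K}\Pi_\ell\le\epsilon$ almost surely, and bounded convergence finishes the proof.
\end{proof}

\begin{lemma}\label{cond3}
In Case III, Lemma \ref{cond} holds for every $\tau>0$, with $x_0$ depending on $\tau$.
\end{lemma}

\begin{proof}
Let $\tau_0$ be the value supplied by Lemma \ref{cond}. It remains to treat $\tau_0\le s/\sqrt{|R|}\le\tau$. By \eqref{flat}, every $t$ in the annulus $\{s\le|t|_R\le Ls\}$ satisfies $\max_R|p_t|\le H:=CL\tau$.

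Let $R'$ be the product of the middle thirds of the sides of $R$. By \eqref{double}, $\max_{R'}|p_t|\ge cs/\sqrt{|R|}$ on the annulus. Cover the annulus by $b=b(L,m,d)$ sets whose $|\cdot|_R$-diameter is a small enough multiple of $s$. By \eqref{flat}, each set has a site $k_0\in R'$ such that $|p_t(k_0)|\ge c\tau_0$ for all its members $t$.

Fix $\ell$. We claim that there are vectors $z=z(t,k_0)\in\C^\Lambda$, with $|z_\mu|\le H$, such that
\begin{equation}\label{local}
\max_{k\in Q_\ell}\Big|p_t(k_0+k)-\sum_{\mu\in\Lambda}\overline{z_\mu}\,e^{-ik\cdot\mu}\Big|\to0
\end{equation}
uniformly as $\min(n,\wdt R)\to\infty$.

Indeed, any sequence of the functions $p_t(k_0+\cdot)$ has a subsequence converging pointwise to some $p$ with $|p|\le H$ on $\Z^d$. The limits of the operators \eqref{kill} annihilate $p$. So the distribution $\hat p$ is supported on $\Lambda$, and $p(k)=\sum_\mu P_\mu(k)e^{-ik\cdot\mu}$ with polynomials $P_\mu$. Each term can be isolated by convolution with a summable sequence. Hence each $P_\mu$ is bounded, and therefore constant. Averaging over large cubes gives $|P_\mu|\le H$. This proves the claim.

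Taking $k=0$ in \eqref{local} shows that the vectors $z$ eventually lie in a compact set $\mathcal K\not\ni0$ which does not depend on $\ell$. Apply \eqref{mono} with $R_0=k_0+Q_\ell$ to each of the $b$ sets. Stationarity and \eqref{local} give
\[
E\kappa(R,s,L)\le b\,E\sup_{\mathcal K}\Pi_\ell+o(1).
\]
Choose $\ell$ by Lemma \ref{aper}, and then take $x_0$ large.
\end{proof}

\subsection{Averaging over Translates of the Box}\label{S34}

For integers $1\le w\le N/2$, put $S^w=S(B+we_1)$. If $w<w'$, then
\begin{equation}\label{incr}
S^{w'}-S^w=S\big((w+N,w'+N]\times B'\big)-S\big((w,w']\times B'\big).
\end{equation}
For an integer interval $I\subset[1,N/2]$ with $|I|\ge m$, write $|t|_I=|t|_{I\times B'}$.

Fix $q\ge2$ and $\tau>0$. A \textbf{family of type $s$ on $I$} consists of real Schwartz functions $F_w$, $w\in I$, on $\R^{2m}$, with $\|F_w\|_q\le1$ and with spectra in
\[
\{t:\ s\le|t|_I\le4s,\ \ |t|_B\le\tau\sqrt V/h\}.
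\]
Here and below, $\|\cdot\|_q$ refers to Lebesgue measure on $\R^{2m}$. Let $\omega_n(x)$ be the supremum of
\[
\bigg(E\Big\|\frac1{|I|}\sum_{w\in I}F_w(\cdot+S^w)\Big\|_q^2\bigg)^{1/2}
\]
over all such families with $|I|\ge x$ and $s\ge x$. An empty supremum is zero. Clearly $\omega_n\le1$.

\begin{lemma}\label{average}
For each $q\ge2$ there are $\tau>0$ and $x_1$ such that, for all large $n$ and all $x>0$,
\[
\omega_n(x)\le(x_1/x)^{1/(3m+3)} .
\]
In Case III, every $\tau>0$ is allowed, with $x_1$ depending on $\tau$.
\end{lemma}

\begin{proof}
We choose a large integer $M$ depending on $q$, then a large $K$, and then a small $\epsilon$. With $L=8M^{m+1}$, take $\tau$ and $x_0$ from Lemma \ref{cond}, or from Lemma \ref{cond3} in Case III. Finally, take $x_1$ large. Since $\omega_n\le1$, the lemma follows by iteration from
\begin{equation}\label{rec}
\omega_n(x)\le M^{-1/3}\,\omega_n(x/M^{m+1}),\qquad x\ge x_1 .
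\end{equation}

\emph{Step 1: blocks.} Take a nonzero family of type $s\ge x$ on $I$, where $|I|\ge x\ge x_1$. Cut $I$ into consecutive intervals $I_1,\dots,I_{2M}$ with lengths between $|I|/4M$ and $|I|/M$. Put
\[
H_\nu=\sum_{w\in I_\nu}F_w(\cdot+S^w),\qquad \alpha_\nu=\|H_\nu\|_q,\qquad \gamma^2=\max_\nu E\alpha_\nu^2 .
\]
For large $M$, \eqref{double} gives
\begin{equation}\label{compare}
2M^{-m-1}|t|_I\le|t|_{I_\nu}\le|t|_I .
\end{equation}
Let $s_1=s/M^{m+1}$. By Lemma \ref{LP}(a), the family $(F_w)_{w\in I_\nu}$ is $C$ times a sum of at most $C\log M$ families on $I_\nu$, each of type at least $s_1$. Hence
\begin{equation}\label{gamma}
\gamma\le C\,\frac{|I|}M\,\log M\ \omega_n(x/M^{m+1}).
\end{equation}

The norm $\|\cdot\|_q$ is translation invariant. So by \eqref{incr}, $\alpha_\nu$ depends only on the $X_k$ with $k_1\in I_\nu\cup(I_\nu+N)$.

\emph{Step 2: adding one block.} Fix $\nu\ge3$. Let $T$ be the sum of the $H_l$ with $l<\nu$ and $l\equiv\nu\pmod2$. Write $I_{\nu-1}=(a,b]$ and $R=I_{\nu-1}\times B'$. By \eqref{incr},
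\[
T(\cdot-S^a)=\tilde T,\qquad H_\nu(\cdot-S^a)=\tilde H(\cdot-S(R)),
\]
where the random functions $\tilde T$ and $\tilde H$ are $\OO(R)$-measurable.

The spectrum of $\tilde H$ lies in $\{s\le|t|_I\le4s\}$. By \eqref{compare}, the annulus $\{s/2\le|t|_I\le8s\}$ is contained in $\{s_1\le|t|_R\le Ls_1\}$. Put $\kappa=\kappa(R,s_1,L)$. Lemma \ref{LP}(b), applied to the conditional law of $-S(R)$, gives
\[
\big\|E[\tilde H(\cdot-S(R))\mid\OO(R)]\big\|_q\le C\kappa^{2/q}\alpha_\nu .
\]
Now apply Lemma \ref{smooth} to $\tilde T$ and $\tilde H(\cdot-S(R))$, and condition the linear term on $\OO(R)$. Since $\|T\|_q\le\sum_l\alpha_l$, we obtain
\begin{equation}\label{step}
E\|T+H_\nu\|_q^2\le E\|T\|_q^2+(q-1)\gamma^2+C\sum_lE[\kappa^{2/q}\alpha_l\alpha_\nu].
\end{equation}
The sum has fewer than $M$ terms.

\emph{Step 3: the cross terms.} Some $t$ satisfies both $s\le|t|_I$ and $|t|_B\le\tau\sqrt V/h$. By \eqref{flat}, it follows that $s\le C\tau\sqrt{|I\times B'|}/h$. For large $M$ this gives $s_1\le\tau\sqrt{|R|}/h$. The other conditions in \eqref{range} hold for $R$ and $s_1$ when $x_1$ and $n$ are large. Thus $E\kappa\le\epsilon$, and so $(E\kappa^{4/q})^{1/2}\le\epsilon^{1/q}$.

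The sites which determine $\alpha_l$ and $\alpha_\nu$ are at least $|I_{\nu-1}|$ apart in the first coordinate. Split according to whether $\alpha_l\le K\gamma$, and use $\kappa\le1$ on the other part:
\begin{align*}
E[\kappa^{2/q}\alpha_l\alpha_\nu]
&\le K\gamma\,E[\kappa^{2/q}\alpha_\nu]+E[\alpha_l1_{\{\alpha_l>K\gamma\}}]\,E\alpha_\nu+\varrho'(|I_{\nu-1}|)\gamma^2\\
&\le\big(K\epsilon^{1/q}+K^{-1}+\varrho'(|I_{\nu-1}|)\big)\gamma^2 .
\end{align*}
Choose $K$, $\epsilon$ and $x_1$, in that order, so that the last term of \eqref{step} is at most $\gamma^2$.

\emph{Step 4: summation.} Each block now adds at most $q\gamma^2$ in \eqref{step}. Summing the odd and the even blocks separately gives
\[
\Big(E\Big\|\sum_\nu H_\nu\Big\|_q^2\Big)^{1/2}\le2\sqrt{qM}\,\gamma .
\]
With \eqref{gamma}, this yields $\omega_n(x)\le C\sqrt{q/M}\,\log M\ \omega_n(x/M^{m+1})$. The constant $C$ does not depend on any of the chosen parameters. So \eqref{rec} holds when $M$ is large.
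\end{proof}

\subsection{Proof of the Main Result}\label{S35}

\begin{proof}[Proof of Theorem \ref{TV}]
The exponent in Lemma \ref{average} does not depend on $q$. Take
\[
q=12m(m+1)d,\qquad b=\frac{2m}q=\frac1{6(m+1)d}.
\]
Let $I=\{1,\dots,\lfloor N/2\rfloor\}$. For $w\in I$, the boxes $I\times B'$, $B$ and $B+we_1$ each fill a fixed fraction of $\{1,\dots,2N\}\times B'$. By \eqref{double}, their norms agree up to a constant factor $C_1$.

Choose $\tau$ so that Lemma \ref{average} applies with $C_1\tau$; in Case III any $\tau$ will do. Put $\delta_n=h/(\tau\sqrt V)$, which tends to zero. In the rest of this proof, constants may depend on $\tau$.

Let $s\ge1$, and let $\Phi$ be a real Schwartz function with spectrum in
\[
\{\theta:\ s\le|\theta|\le4s,\ |\theta|\le1/\delta_n\}.
\]
We claim that, for large $n$,
\begin{equation}\label{shell}
|E\Phi(W_n)|\le Cs^{-b}\|\Phi\|_q .
\end{equation}

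Let $U=\operatorname{diag}(e^{-i\lambda_1^\jn})_{j\le m}$ and $F_w(x)=\Phi(A^{-1}U^{-w}x)$. By stationarity, $S^w$ has the law of $U^w\bS_n$. Hence
\[
E\Phi(W_n)=EH(0),\qquad\text{where }H(x)=\frac1{|I|}\sum_{w\in I}F_w(Ax+S^w).
\]
We have $\|F_w\|_q=(\det A)^{1/q}\|\Phi\|_q$. Since $|U^wt|_{B+we_1}=|t|_B$, the spectrum of $F_w$ lies in
\[
\{t:\ s/C_1\le|t|_I\le4C_1s,\ \ |t|_B\le C_1\tau\sqrt V/h\}.
\]
Split the family into boundedly many pieces by Lemma \ref{LP}(a), and apply Lemma \ref{average} to each. The determinant cancels in the change of variables, leaving
\[
E\|H\|_q\le C\min(s,N)^{-1/(3m+3)}\|\Phi\|_q .
\]
If $\Phi\ne0$, then $s\le1/\delta_n\le\tau N^d$, so $\min(s,N)\ge cs^{1/d}$. Therefore $E\|H\|_q\le Cs^{-2b}\|\Phi\|_q$. The spectrum of $H$ lies in a ball of radius $Cs$, so Lemma \ref{LP}(c) gives $|H(0)|\le Cs^b\|H\|_q$. This proves \eqref{shell}.

Let $\varphi_n$ be the density of $W_n+\delta_n\eta$. For a density $\varphi$, let $\varphi^{[s]}$ be its image under the multiplier $\chi(|\theta|/s)$. For every real Schwartz function $\Psi$,
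\[
\int\Psi\,\big(\varphi_n^{[2s]}-\varphi_n^{[s]}\big)=E\Phi(W_n).
\]
Here $\Phi$ is obtained from $\Psi$ by applying the difference of the two multipliers and convolving with the density of $\delta_n\eta$. It has the spectrum required in \eqref{shell}, and $\|\Phi\|_q\le C\|\Psi\|_q$. Also $\varphi_n^{[s]}=\varphi_n$ once $s\ge1/\delta_n$. Duality and summation over dyadic scales now give
\begin{equation}\label{tail}
\|\varphi_n-\varphi_n^{[s]}\|_{q'}\le Cs^{-b},\qquad s\ge1 .
\end{equation}

It suffices to consider a subsequence along which the covariance matrix of $W_n$ converges. The limit is nonsingular; let $\varphi$ be the corresponding centered normal density. For fixed $s$, Lemma \ref{weak} and Fourier inversion show that $\varphi_n^{[s]}\to\varphi^{[s]}$ uniformly. Moreover $\varphi^{[s]}\to\varphi$ uniformly as $s\to\infty$. By \eqref{tail} and H\"older's inequality, $\varphi_n\to\varphi$ in $L^1$ on every ball. These are probability densities, so the convergence holds in $L^1(\R^{2m})$. The normal densities with the covariances of $W_n$ also converge to $\varphi$ in $L^1$.
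\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{TV} and maximal coupling, there are Gaussian vectors $G_n$ with the required covariances such that
\[
P\Big(G_n=\bS_n+\frac h{\tau\sqrt V}A\eta\Big)\to1 .
\]
On this event, $|G_n-\bS_n|\le\sqrt m\,h|\eta|/\tau$. Cases I and II give (i) and (ii). In Case III, a diagonal argument allows $\tau=\tau_n\to\infty$, which gives (iii).

If \eqref{sep} holds, then by Lemma \ref{var}(c) the covariance matrix of $\bS_n/\sqrt V$ converges to that of $Z$, which is nonsingular. So the total variation distance between $G_n$ and $\sqrt VZ$ tends to zero. A second maximal coupling replaces the one by the other.

Conversely, any of the three couplings with $\sqrt VZ$ implies $\bS_n/\sqrt V\Rightarrow Z$. By the uniform integrability in Lemma \ref{var}(a), the covariances converge. Then \eqref{cov} gives \eqref{sep}.
\end{proof}

\subsection{The Arithmetic Case}\label{sharp}

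Suppose that $\Lambda\cap(-\Lambda)=\emptyset$, and that $\Lambda\cup(-\Lambda)$ contains the set $\mathcal G$ of generators of a finite cyclic group. Let the $X_k$ be independent fair signs, so that $f\equiv1$. Take $\lambda^\jn=\lambda^{(j)}$.

Since $S_n(-\mu)=\overline{S_n(\mu)}$, there is a fixed $t$ such that
\[
t\cdot\bS_n=\sum_{\mu\in\mathcal G}S_n(\mu)=\sum_{k\in B_n}c_kX_k,\qquad c_k=\sum_{\mu\in\mathcal G}e^{-ik\cdot\mu}.
\]
The $c_k$ are Ramanujan sums, so $t\cdot\bS_n$ is an integer. They are periodic in $k$ and $c_0\ne0$, so the variance of $t\cdot\bS_n$ tends to infinity. The normal variable $t\cdot G_n$ is therefore asymptotically uniform modulo one. Hence no coupling has $|\bS_n-G_n|=o_P(1)$.

\section{The Connection to Periodograms}

In this section the hypotheses of Theorem \ref{main} and condition \eqref{sep} are assumed. Put $\mathbb I_n=(I_n(\lambda^\jn))_{j\le m}$. Let $Y=(|Z_j|^2)_{j\le m}$, whose coordinates are independent exponential variables with means $f(\lambda^{(j)})$.

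\begin{corollary}\label{per}
There are copies $Y_n$ of $Y$ with $|\mathbb I_n-Y_n|=O_P(N_n^{-1/2})$. If $X$ is $\varrho^*$-mixing, the error is $O_P(V_n^{-1/2})$. If in addition $\Lambda$ is not arithmetic, it is $o_P(V_n^{-1/2})$.
\end{corollary}

\begin{proof}
Use Theorem \ref{main} and the inequality $\big||a|^2-|z|^2\big|\le|a-z|\,(2|z|+|a-z|)$.
\end{proof}

Weak convergence controls the probabilities of the cells in a grid of fixed mesh. The last result is a local limit theorem in total variation, in which the mesh may shrink polynomially.

\begin{corollary}
Let $\sigma_n>0$, and suppose that one of the following holds:
\begin{enumerate}[\upshape(i)]
\item $\sigma_n\sqrt{N_n}\to\infty$;
\item $X$ is $\varrho^*$-mixing and $\sigma_n\sqrt{V_n}\to\infty$;
\item $X$ is $\varrho^*$-mixing, $\Lambda$ is not arithmetic, and $\liminf\sigma_n\sqrt{V_n}>0$.
\end{enumerate}
Then
\[
\sum_Q\big|P(\bS_n/\sqrt{V_n}\in Q)-P(Z\in Q)\big|\to0,\qquad
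\sum_Q\big|P(\mathbb I_n\in Q)-P(Y\in Q)\big|\to0 .
\]
The sums run over the half-open cubes of a coordinate grid of mesh $\sigma_n$, in $\R^{2m}$ and $\R^m$ respectively.
\end{corollary}

\begin{proof}
Each sum is at most twice the probability that the two coupled vectors fall in different cubes. By Theorem \ref{main} and Corollary \ref{per}, their distance is $o_P(\min(1,\sigma_n))$. Every real coordinate of $Z$ or $Y$ has a bounded unimodal density. It therefore lies within $\epsilon\min(1,\sigma_n)$ of a grid of mesh $\sigma_n$ with probability at most $C\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\end{document}
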